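# Saving Communication in LQG Control by Steering the Controller's Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear quadratic Gaussian (LQG) control in which the controller takes its own noisy measurement and also receives messages from an encoder that sees the state. For measurement matrices fixed in advance, Sabag, Tian, Kostina and Hassibi showed that the minimal conditional directed information is the value of a semidefinite program. We determine how far this value can be lowered when the controller uses the messages to select its measurement matrix from a compact menu.

For every finite horizon and every time-varying plant with $n$ states, $r\le n$ measurements per step and nonsingular noise covariances, the saving over the best sensor schedule is at most $\frac r2\log\frac{en}{r}$ nats per step. It is also at most an explicit function of $n$ and the rate, which never exceeds $n/(2e)$. We give time-invariant examples in which the menu is continuous and a message may precede the measurement of the same step. They attain the first bound up to $O(r\sqrt{r/n}+\log 2r)$ when $n\ge 9(r+2)$, and the second asymptotically in $n$ at every rate per state dimension. A saving occurs even with two sensors and the original timing: there are plants for which one bit per step achieves a cost that requires $\Omega(\sqrt n)$ nats per step under every schedule.

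## I. Introduction

A controller with a sensor of its own needs less communication than a controller without one. Sabag, Tian, Kostina and Hassibi [1] quantified this for LQG systems, extending the work of Tanaka, Mohajerin Esfahani and Mitter [2]. They showed that a memoryless Gaussian encoder minimizes the conditional directed information at a given cost, and that the minimum is the value of a semidefinite program (SDP). Their examples show that this value depends strongly on the measurement matrix. In this paper, we let the controller choose that matrix during operation.

Without a communication link, this freedom is worth nothing, since an optimal sensor schedule can be computed in advance [3]. The same is true with a linear Gaussian encoder, because the Kalman covariances do not depend on the observed values. One might therefore expect the SDP of [1], minimized over schedules, to remain a lower bound.

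It does not. A non-Gaussian message can tell the controller in which directions its estimation error is large, and the controller can then measure those directions. We exhibit plants with $n$ states and two sensors for which one such bit replaces $\Omega(\sqrt n)$ nats of the best scheduled design. For a fixed six-state plant, the ratio between the two rates is unbounded as they tend to zero.

Our main results are lower bounds that limit this effect. They hold for all encoders and selection rules, for every finite horizon, and for every time-varying plant with nonsingular noise covariances and a compact menu. The first relates the rate with selection to the rate without it through an explicit function. The second shows that a sensor with $r$ outputs saves at most $\frac r2\log\frac{en}r$ nats per step, whatever its signal-to-noise ratio. Both bounds are asymptotically tight, including their constants, when continuous menus are allowed and a message may arrive before the measurement of the same step.

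Side information in rate-limited LQG control was studied for scalar systems in [4]. Prefix-free codes were constructed in [5] for a measurement that is shared with the encoder, and [6] gives a tighter bound on the operational rate when it is not. Recent work extends the optimality of linear policies to several encoders [7] and to a partially informed encoder [8]. In all of these papers the controller's measurement matrices are given. Sensor selection for LQG control without a link is treated in [3], [9].

The closest earlier work is the side information "vending machine" of Permuter and Weissman [10]. For memoryless sources, they found the rate-distortion function when the decoder's actions determine its side information. They also showed by examples that message-dependent actions can be strictly better. Our rate measure is the sequential version of their expression $I(X;A)+I(X;U|Y,A)$. We know of no earlier bound on the size of this gain for Gaussian vector sources or control systems. Bounding a rate loss with an additive test channel goes back to Zamir [11].

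Section II defines the problem and Section III states the lower bounds. Section IV gives the examples, and Section V contains the proofs.

## II. The setting and problem definition

Logarithms are natural. Over a horizon $T$, the plant and the measurement are

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad C_t\in\mathcal C_t. \tag{1}$$

Here $x_1\sim\mathcal N(0,P_{1|0})$, $w_t\sim\mathcal N(0,W_t)$ and $v_t\sim\mathcal N(0,I_r)$ are independent, with $P_{1|0}\succ0$ and $W_t\succ0$. The *menu* $\mathcal C_t$ is a nonempty compact set of $r\times n$ matrices, where $1\le r\le n$. Any nonsingular measurement noise covariance can be absorbed into $C_t$. These assumptions hold throughout.

The encoder and the controller may share a random variable $\omega$ that is independent of $x_1$ and the noises. Step $t$ proceeds as follows.

1. The encoder sends a *header* $g_t$.
2. The controller selects $C_t$ and observes $y_t$.
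3. The encoder sends a message $f_t$.
4. The controller applies $u_t$.

The header and the message are drawn from arbitrary stochastic kernels given $\omega$, $x^t=(x_1,\dots,x_t)$ and everything sent earlier. Our lower bounds also hold if the encoder sees the measurements already taken. Let

$$\mathcal F_t=\sigma(\omega,g^t,y^t,f^t),\qquad \mathcal G_t=\mathcal F_{t-1}\vee\sigma(g_t),\qquad \mathcal F_0=\mathcal G_0=\sigma(\omega).$$

The matrix $C_t$ is $\mathcal G_t$-measurable and $u_t$ is $\mathcal F_t$-measurable. The *rate* of a policy is

$$\mathsf R=\frac1T\sum_{t=1}^T\Big[I(x^t;g_t\,|\,\mathcal F_{t-1})+I(x^t;f_t\,|\,\mathcal G_t,y_t)\Big]. \tag{2}$$

It is a lower bound on the average length, in nats, of a prefix-free description of $(g_t,f_t)$. Without headers and shared randomness, it equals $\frac1TI(x^T\to f^T\|y^T)$, the objective of [1].

The *cost* is $\frac1T\sum_t\mathbb E[x_{t+1}^{\top}Q_tx_{t+1}+u_t^\top R_tu_t]$, with $Q_t\succeq0$ and $R_t\succ0$. The standard completion of squares rewrites a finite cost as

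$$\Gamma_{\min}+\frac1T\sum_{t=1}^T\mathbb E\,(u_t+K_tx_t)^\top M_t(u_t+K_tx_t), \tag{3}$$

where $\Gamma_{\min}$ is the optimal cost under full observation, and $K_t$ and $M_t\succ0$ come from the control Riccati recursion. Put $\Theta_t=K_t^\top M_tK_t$. The *adaptive rate* $\mathsf R_{\rm ad}(\Gamma)$ is the infimum of (2) over policies of cost at most $\Gamma$.

We compare it with the designs of [1]. For a sequence $X=(X_1,\dots,X_T)$ of positive definite matrices, define

$$X_1^-=P_{1|0},\qquad X_{t+1}^-=A_tX_tA_t^\top+W_t,$$

$$\Phi(X)=\sum_{t=1}^T\log\frac{\det X_t^-}{\det X_t},\qquad \mathsf c(X)=\Gamma_{\min}+\frac1T\sum_{t=1}^T\operatorname{Tr}(\Theta_tX_t).$$

In a *scheduled policy*, the matrices $C_t\in\mathcal C_t$ and $J_t\succeq0$ are functions of $\omega$ alone, there is no header, and

$$f_t=J_t^{1/2}x_t+m_t,\qquad u_t=-K_t\,\mathbb E[x_t|\mathcal F_t],$$

with independent $m_t\sim\mathcal N(0,I)$. Given $\omega$, the Kalman covariances before and after $f_t$ are

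$$Z_t^+=\big((Z_t^-)^{-1}+C_t^\top C_t\big)^{-1},\qquad Z_t=\big((Z_t^+)^{-1}+J_t\big)^{-1}. \tag{4}$$

The cost is $\mathbb E\,\mathsf c(Z)$, and the rate is

$$\frac1{2T}\,\mathbb E\sum_t\log\frac{\det Z_t^+}{\det Z_t}=\frac1{2T}\,\mathbb E\Big[\Phi(Z)-\sum_t\log\det(I+C_tZ_t^-C_t^\top)\Big]. \tag{5}$$

The *scheduled rate* $\mathsf R_{\rm sch}(\Gamma)$ is the infimum of (5) at cost at most $\Gamma$. By [1, Theorems 1 and 2], this encoder structure is optimal for each fixed schedule, and the optimum is the value of an SDP. Thus $\mathsf R_{\rm sch}$ is that value per step, minimized over schedules and then convexified in $\Gamma$.

Finally, call a deterministic sequence $X$ *feasible* if $0\prec X_t\preceq X_t^-$ for all $t$. The rate without any measurement, computed in [2], is

$$\mathsf R_0(\Gamma)=\inf\{\Phi(X)/2T:\ X\text{ feasible},\ \mathsf c(X)\le\Gamma\}.$$

All three rates are finite for $\Gamma>\Gamma_{\min}$. We omit the argument $\Gamma$ when it is clear.

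## III. Results

We first describe an arbitrary policy through its conditional covariances. We then bound the saving $\mathsf R_{\rm sch}-\mathsf R_{\rm ad}$ in terms of the rate, and in terms of the sensor dimension.

### A. Error covariances of an adaptive policy

For a given policy, define the $\mathcal G_t$-measurable matrices

$$S_t=\operatorname{Cov}(x_t|\mathcal G_t),\qquad P_t^+=(S_t^{-1}+C_t^\top C_t)^{-1},\qquad P_t=\mathbb E[\operatorname{Cov}(x_t|\mathcal F_t)\,|\,\mathcal G_t].$$

**Lemma 1 (Random error covariances).** *For a policy with finite cost and finite rate $\mathsf R$, these matrices are almost surely positive definite and have integrable log-determinants. They satisfy*

$$P_t\preceq P_t^+\preceq S_t,\qquad \mathbb E[S_t|\mathcal G_{t-1}]\preceq P_t^-. \tag{6}$$

*The cost is at least $\mathbb E\,\mathsf c(P)$, and*

$$
\begin{aligned}
2T\,\mathsf R&\ge\mathbb E\Big[\Phi(P)-\sum_t\log\det(I+C_tS_tC_t^\top)\Big]\\
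&=\mathbb E\sum_t\Big[\log\frac{\det P_t^-}{\det S_t}+\log\frac{\det P_t^+}{\det P_t}\Big].
\end{aligned}\tag{7}
$$

The last inequality in (6) holds only on average. A particular message may increase the controller's uncertainty in some directions, and the sensor may then be pointed at them. This is the source of the saving.

### B. The saving as a function of the rate

For $\sigma\ge0$, let

$$\psi(\sigma)=\sup_{0<p<1}\ p\log\frac{1-(1-p)e^{-\sigma/(1-p)}}{p}. \tag{8}$$

**Theorem 1 (Rate bound).** *For every system (1), every horizon and every $\Gamma>\Gamma_{\min}$,*

$$\mathsf R_{\rm sch}-\mathsf R_{\rm ad}\ \le\ \frac n2\,\psi\Big(\frac{2\mathsf R_{\rm sch}}n\Big)\ \le\ \min\Big\{\frac n{2e},\ \frac12\sqrt{n\,\mathsf R_{\rm ad}}\Big\}. \tag{9}$$

If $\mathsf R_{\rm ad}=0$, the theorem gives $\mathsf R_{\rm sch}=0$, in agreement with [3]. At small rates it allows $\mathsf R_{\rm ad}$ to be as low as about $4\mathsf R_{\rm sch}^2/n$.

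### C. The saving as a function of the sensor dimension

The bound $n/(2e)$ is weak when the sensor has few outputs. The next result replaces the linear dependence on $n$ by a logarithm.

**Theorem 2 (Sensor bound).** *For every system (1), every horizon and every $\Gamma>\Gamma_{\min}$,*

$$\mathsf R_{\rm sch}-\mathsf R_{\rm ad}\ \le\ \frac r2\log\Big(e\min\Big\{\frac nr,\ 1+\frac{2\mathsf R_0}{r}\Big\}\Big). \tag{10}$$

The second term in the minimum does not involve the state dimension.

The scheduled policy behind the first term is explicit. Simulate the adaptive policy offline and use the resulting sensor sequence as the schedule. With $\bar P_t=\mathbb EP_t$, use the encoder $J_t=\bar P_t^{-1}-(\bar P_t^-)^{-1}$. This encoder does not need to know which schedule was drawn.

## IV. Examples

All plants and menus in this section are time-invariant.

### A. One bit that selects between two sensors

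Let $x_t=(a_t,b_t,c_t)$, with each block in $\mathbb R^{2r}$, so that $n=6r$. The dynamics are

$$a_{t+1}=w_t^a,\qquad b_{t+1}=a_t+w_t^b,\qquad c_{t+1}=b_t+u_t+w_t^c,$$

with $W_t=I$ and $P_{1|0}=\operatorname{diag}(I,2I,I)$. The stage cost is $|c_{t+1}|^2+|u_t|^2$. The controller measures either the first or the second half of $b_t$, in unit noise.

**Theorem 3 (One bit).** *For every $r\ge1$, $T\ge2$ and $0<\eta\le1$, there is a policy with binary messages, no headers and no shared randomness whose cost $\Gamma$ and rate satisfy*

$$\frac1TI(x^T\to f^T\|y^T)\le\eta^2\log2,\qquad \mathsf R_{\rm sch}(\Gamma)\ge\frac{\eta\sqrt r}{15}.$$

*For $\eta=1$ the encoder is deterministic.*

Thus a fixed-length one-bit code can achieve a cost for which the SDP requires $\Omega(\sqrt n)$ nats under every schedule. For $r=1$ and $\eta\to0$, the ratio $\mathsf R_{\rm sch}/\mathsf R_{\rm ad}$ is unbounded on a fixed plant. By Theorem 1, the order $\eta\sqrt n$ cannot be exceeded.

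### B. A sensor that can point in any direction

The remaining examples use $x_t=(\xi_t,\zeta_t)\in\mathbb R^k\times\mathbb R^l$, with $n=k+l$ and

$$A=\operatorname{diag}(\epsilon I_k,0),\qquad B=R=W=P_{1|0}=I,\qquad Q=\epsilon^{-2}I. \tag{11}$$

Write $\mathcal U_k$ for the set of $r\times k$ matrices with orthonormal rows.

**Theorem 4 (Tightness of Theorem 1).** *Fix $0<p<q<1$ and put $\sigma=(1-p)\log\frac{1-p}{1-q}$. Take (11) with $l=0$, $\epsilon=1/n$, $r=\lceil pn\rceil$ and the menu $\{\epsilon^{-1}U:U\in\mathcal U_n\}$. For a suitable $\Gamma$, as $n\to\infty$ and uniformly in $T$,*

$$\frac{2\mathsf R_{\rm sch}}n\ge\sigma-o(1),\qquad \frac{2\mathsf R_{\rm ad}}n\le\sigma-p\log\frac qp+o(1),\qquad \frac{2\mathsf R_0}n\le\log\frac1{1-q}+o(1).$$

*The bound on $\mathsf R_{\rm ad}$ is achieved by prefix-free headers with shared randomness.*

Here $q=1-(1-p)e^{-\sigma/(1-p)}$, so optimizing over $p$ recovers (8). The function $\psi$ is therefore optimal at every $\sigma>0$. Taking $p=1/e$ and $q\to1$ shows that the constant $1/(2e)$ in (9) is optimal. Taking $p=1/2$ and $q\to1/2$ does the same for the constant $1/2$.

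Now fix $s>1$, set $q=sp$ and let $p\to0$. In the limit, the saving is at least $\frac12\log s$ per sensor output, while $2\mathsf R_0/r\le s$. The second term in (10) therefore has the correct leading coefficient.

### C. A sensor that can also avoid interference

To reach the factor $e$ in (10), the message must serve two purposes. It points the sensor at the relevant state $\xi_t$, and it points the sensor away from an interfering state $\zeta_t$.

**Theorem 5 (Tightness of Theorem 2).** *Let $r\ge1$ and $n\ge9(r+2)$. There are a plant (11), a menu*

$$\big\{\,[\,\tau^{-2}U\ \ \ \tau^{-1}V\,]:\ U\in\mathcal U_k,\ V\in\mathcal U_l\,\big\},\qquad\tau>0,$$

*and a cost $\Gamma$ such that, for every $T$,*

$$\mathsf R_{\rm sch}-\mathsf R_{\rm ad}\ \ge\ \frac r2\log\frac{en}{r}+\frac r2\log\Big(1-2\sqrt{\tfrac{r+2}{n}}\Big)-\log(5r).$$

The largest saving from a scalar sensor is thus $\frac12\log n+O(1)$. When $r$ and $n/r$ both grow, the largest saving is $\frac r2\big(\log\frac{en}r+o(1)\big)$. This example uses continuous messages, so it concerns the information rate (2) and not a code length.

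## V. Proofs

We use two standard matrix facts.

* **(F1)** For $J\succeq0$, the ratio $\det(G+J)/\det G$ is nonincreasing in $G\succ0$.
* **(F2)** If $0\prec Z\preceq Z'$ and $E$ has orthonormal rows, then $\det Z'/\det Z\ge\det(EZ'E^\top)/\det(EZE^\top)$.

### A. Proof of Lemma 1

We adapt the telescoping argument of [1, Section V-A], keeping the covariances conditional. A finite cost gives $\mathbb E|u_t|^2<\infty$, and hence $\mathbb E|x_t|^2<\infty$. The noise $v_t$ is independent of $(x_t,\mathcal G_t)$ and the menu is bounded, so the Gaussian maximum-entropy property gives

$$I(x_t;y_t|\mathcal G_t)\le\tfrac12\mathbb E\log\det(I+C_tS_tC_t^\top)<\infty. \tag{12}$$

By the chain rule, the $t$-th term of (2) is at least

$$h(x_t|\mathcal F_{t-1})-h(x_t|\mathcal F_t)-I(x_t;y_t|\mathcal G_t). \tag{13}$$

The first entropy is finite because the noises are nonsingular. Since the rate is finite,

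$$-\infty<h(x_t|\mathcal F_t)\le\tfrac12\mathbb E\log\det(2\pi eP_t). \tag{14}$$

Thus $P_t\succ0$ almost surely and $\log\det P_t$ is integrable. The same holds for $S_t\succeq P_t$.

Let $\hat x_t=\mathbb E[x_t|\mathcal F_t]$ and $\tilde x_t=x_t-\hat x_t$. Given $\mathcal G_t$, the best affine estimate of $x_t$ from $y_t$ has error covariance $P_t^+$. Hence $P_t\preceq P_t^+\preceq S_t$. The $\mathcal G_{t+1}$-measurable estimate $A_t\hat x_t+B_tu_t$ of $x_{t+1}$ has error $A_t\tilde x_t+w_t$, whose covariance given $\mathcal G_t$ is $P_{t+1}^-$. Together with the zero estimate of $x_1$, this proves (6). The cost bound follows from (3).

Next,

$$
\begin{aligned}
h(x_{t+1}|\mathcal F_t)-h(x_t|\mathcal F_t)
&\overset{(a)}=h(w_t)-h(\tilde x_t\,|\,A_t\tilde x_t+w_t,\mathcal F_t)\\
&\overset{(b)}\ge\tfrac12\log\det W_t+\tfrac12\mathbb E\log\det(P_t^{-1}+A_t^\top W_t^{-1}A_t)\\
&=\tfrac12\mathbb E\log\frac{\det P_{t+1}^-}{\det P_t}.
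\end{aligned}\tag{15}
$$

Step (a) expands $h(x_t,x_{t+1}|\mathcal F_t)$ in two ways. Step (b) replaces $\mathcal F_t$ by $\mathcal G_t$ and bounds the entropy using the error covariance of the best linear estimate.

Sum (13) over $t$, and apply (12), (15) for $t<T$, and (14) for $t=T$. This gives the inequality in (7). The equality follows from $\det(I+C_tS_tC_t^\top)=\det S_t/\det P_t^+$. ∎

### B. Proof of Theorem 1

Fix a policy with cost at most $\Gamma$ and finite rate $\mathsf R$.

*Step 1: a scheduled policy with no larger cost.* Let $\lambda_{t,1},\dots,\lambda_{t,n}$ be the eigenvalues of $L_t=(P_t^-)^{-1/2}S_t(P_t^-)^{-1/2}$. Writing $(\cdot)_+$ for the positive part, define

$$J_t'=(P_t^-)^{-1/2}(L_t^{-1}-I)_+(P_t^-)^{-1/2},\qquad J_t''=P_t^{-1}-(P_t^+)^{-1}.$$

Both matrices are positive semidefinite, and $(P_t^-)^{-1}+J_t'\succeq S_t^{-1}$. Put $J_t=J_t'+J_t''$.

The scheduled policy uses its shared randomness to draw an independent copy of the sequence $(C_t,J_t)_{t\le T}$. Its rate and cost depend only on the law of this sequence. We may therefore evaluate (4) along the sample paths of the original policy.

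Suppose $Z_t^-\preceq P_t^-$, which holds for $t=1$. Then

$$(Z_t^+)^{-1}\succeq(P_t^-)^{-1},\qquad (Z_t^+)^{-1}+J_t'\succeq(P_t^+)^{-1}. \tag{16}$$

Adding $J_t''$ to the second inequality gives $Z_t\preceq P_t$, and so $Z_{t+1}^-\preceq P_{t+1}^-$. By induction and Lemma 1, the scheduled cost is at most $\Gamma$. Applying (F1) to each inequality in (16) gives

$$\log\frac{\det Z_t^+}{\det Z_t}\le\sum_i(-\log\lambda_{t,i})_++\log\frac{\det P_t^+}{\det P_t}. \tag{17}$$

*Step 2: a scalar inequality.* Let $\lambda=\lambda_{t,i}$ for an independent, uniformly chosen pair $(t,i)$. Since $P_t^-$ is $\mathcal G_{t-1}$-measurable, (6) gives $\mathbb E\lambda\le1$. Set

$$s=\mathbb E(-\log\lambda)_+,\qquad \beta=\frac1{nT}\,\mathbb E\sum_t\log\frac{\det P_t^+}{\det P_t}\ge0.$$

Then (17) and (7) give

$$\frac{2\mathsf R_{\rm sch}}n\le s+\beta,\qquad \frac{2\mathsf R}n\ge s+\beta-\mathbb E(\log\lambda)_+. \tag{18}$$

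We claim that $\mathbb E(\log\lambda)_+\le\psi(s)$. Let $p=\Pr(\lambda>1)$, which is less than one. If $p=0$, the claim holds because $\psi\ge0$. Otherwise, Jensen's inequality on each of the two events gives

$$\mathbb E[\lambda;\lambda\le1]\ge(1-p)e^{-s/(1-p)},\qquad \mathbb E(\log\lambda)_+\le p\log\frac{\mathbb E[\lambda;\lambda>1]}p.$$

The claim now follows from $\mathbb E\lambda\le1$.

*Step 3: properties of $\psi$.* For fixed $p$, put $q=1-(1-p)e^{-\sigma/(1-p)}\ge p$ and $\psi_p(\sigma)=p\log(q/p)$. The derivative of $\psi_p$ is $(p/q)e^{-\sigma/(1-p)}\in[0,1]$. Hence both $\psi(\sigma)$ and $\sigma-\psi(\sigma)$ are nondecreasing. With $\sigma=2\mathsf R_{\rm sch}/n$, (18) yields

$$2\mathsf R/n\ \ge\ s+\beta-\psi(s+\beta)\ \ge\ \sigma-\psi(\sigma).$$

Taking the infimum over policies proves the first inequality in (9).

For the second, note that $\psi_p\le p\log(1/p)\le1/e$. Moreover, $\sigma-\psi_p$ equals the binary divergence $d(p\|q)$, and $0\le\psi_p\le q-p$. Pinsker's inequality therefore gives $2\psi_p^2+\psi_p\le\sigma$. Taking the supremum over $p$, we obtain $2\psi(\sigma)^2\le\sigma-\psi(\sigma)\le2\mathsf R_{\rm ad}/n$. ∎

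### C. Proof of Theorem 2

We need the tangent inequality for $\Phi$, whose convexity underlies [2]. For any two positive definite sequences $X$ and $Y$,

$$\Phi(X)-\Phi(Y)\le\sum_t\Big[\operatorname{Tr}(X_t^{-1}Y_t)-\operatorname{Tr}\big((X_t^-)^{-1}Y_t^-\big)\Big]. \tag{19}$$

To verify it, write $D(Y_t\|X_t)$ for the divergence between centered Gaussians with these covariances. The right side of (19) minus the left side equals $2\sum_t[D(Y_t\|X_t)-D(Y_t^-\|X_t^-)]$. This is nonnegative because $Y_1^-=X_1^-$ and, by data processing, $D(Y_{t+1}^-\|X_{t+1}^-)\le D(Y_t\|X_t)$.

Fix a policy with cost at most $\Gamma$ and finite rate $\mathsf R$. By Lemma 1, $\bar P=\mathbb EP$ is feasible and $\mathsf c(\bar P)\le\Gamma$.

*Step 1: the scheduled policy.* Let $X$ be any feasible sequence with $\mathsf c(X)\le\Gamma$, and put $J_t=X_t^{-1}-(X_t^-)^{-1}$. Use these matrices with an independent copy of $(C_t)$, and call the resulting rate $\mathsf R'$. As before, evaluate (4) along the original sample paths.

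Induction gives $Z_t\preceq X_t$. The scheduled cost is thus at most $\Gamma$, and $\mathsf R_{\rm sch}\le\mathsf R'$. The matrix $H_t=(Z_t^-)^{-1}$ is bounded and $\mathcal G_{t-1}$-measurable, and $H_t\succeq(X_t^-)^{-1}$. Define

$$\Omega_t=(I+C_tZ_t^-C_t^\top)^{-1/2}(I+C_tS_tC_t^\top)(I+C_tZ_t^-C_t^\top)^{-1/2}.$$

Subtracting (7) from $2T$ times (5), and applying (19) to the pair $(Z,P)$, gives

$$2T(\mathsf R'-\mathsf R)\le\sum_t\Big[\operatorname{Tr}(J_t\bar P_t)+\Delta_t+\mathbb E\log\det\Omega_t\Big], \tag{20}$$

where

$$\Delta_t=\mathbb E\operatorname{Tr}\big((H_t+C_t^\top C_t)P_t-H_tP_t^-\big).$$

*Step 2: two bounds on $\Delta_t$.* We have $C_tP_tC_t^\top\preceq C_tP_t^+C_t^\top\preceq I_r$. By (6), we also have $\mathbb E[P_t^--P_t|\mathcal G_{t-1}]\succeq0$. Conditioning on $\mathcal G_{t-1}$ and using $H_t\succeq(X_t^-)^{-1}$ gives

$$\Delta_t\le r-\operatorname{Tr}\big((X_t^-)^{-1}(\bar P_t^--\bar P_t)\big). \tag{21}$$

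For the second bound, drop the index $t$. For vectors $x$ and $v$, put $y=Cx+v$ and $z=x-Z^+C^\top y$. Completing the square gives

$$x^\top Hx+|v|^2=z^\top(H+C^\top C)z+y^\top(I+CZ^-C^\top)^{-1}y.$$

Hold the matrices fixed and average over independent $x\sim\mathcal N(0,S)$ and $v\sim\mathcal N(0,I)$. The vector $z$ is the error of a linear estimate, so its covariance is at least $P^+\succeq P$. Hence

$$\operatorname{Tr}(HS)+r\ge\operatorname{Tr}\big((H+C^\top C)P\big)+\operatorname{Tr}\Omega.$$

By (6), $\mathbb E\operatorname{Tr}(H_tS_t)\le\mathbb E\operatorname{Tr}(H_tP_t^-)$. Therefore

$$\Delta_t\le r-\mathbb E\operatorname{Tr}\Omega_t. \tag{22}$$

*Step 3: combining the bounds.* Let $0<\delta\le1$. Weight (21) by $1-\delta$ and (22) by $\delta$, and use

$$\log\det\Omega_t\le\delta\operatorname{Tr}\Omega_t-r+r\log(1/\delta).$$

Then (20) becomes

$$2T(\mathsf R_{\rm sch}-\mathsf R)\le\ell(\bar P)+rT\log(1/\delta), \tag{23}$$

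where $\ell$ is the affine function

$$\ell(Y)=\sum_t\Big[\operatorname{Tr}(J_tY_t)-(1-\delta)\operatorname{Tr}\big((X_t^-)^{-1}(Y_t^--Y_t)\big)\Big].$$

Since $1-\lambda\le\min\{1,-\log\lambda\}$ for $\lambda>0$,

$$\ell(X)=\delta\sum_t\operatorname{Tr}\big(I-(X_t^-)^{-1}X_t\big)\le\delta\min\{nT,\Phi(X)\}. \tag{24}$$

*Step 4: choosing $X$ and $\delta$.* With $X=\bar P$ and $\delta=r/n$, (23) and (24) give $\mathsf R_{\rm sch}-\mathsf R\le\frac r2\log\frac{en}r$.

For the other term in (10), take $\rho>\mathsf R_0$ and a feasible $Y$ with $\mathsf c(Y)\le\Gamma$ and $\Phi(Y)\le2T\rho$. Let

$$\delta=\frac r{r+2\rho},\qquad X=(1-\delta)\bar P+\delta Y.$$

This $X$ is feasible and $\mathsf c(X)\le\Gamma$. Because $Y_t\preceq Y_t^-$, (19) implies $\ell(Y)\ge\Phi(X)-\Phi(Y)$. By (24),

$$(1-\delta)\ell(\bar P)=\ell(X)-\delta\ell(Y)\le\delta\Phi(Y),$$

so $\ell(\bar P)\le rT$. Now (23) gives $\mathsf R_{\rm sch}-\mathsf R\le\frac r2\log\big(e(1+2\rho/r)\big)$. Let $\rho\downarrow\mathsf R_0$ and take the infimum over policies. ∎

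### D. Proof of Theorem 3

Since $\mathbb E|b_t|^2=4r$, the expected stage cost equals $4r+\frac12\mathbb E|b_t+2u_t|^2$. The controller's task is therefore to estimate $b_t$ by $-2u_t$.

*The adaptive policy.* The bit $f_t$ names the half of $a_t$ with the larger norm, and is flipped with probability $(1-\eta)/2$. The rate is at most

$$d\Big(\frac{1+\eta}2\Big\|\frac12\Big)=\sum_{j\ge1}\frac{\eta^{2j}}{2j(2j-1)}\le\eta^2\log2.$$

At time $t+1$ the controller measures the named half of $b_{t+1}$. It estimates that half by $\frac23y_{t+1}$ and the other half by zero. At $t=1$ it uses either sensor.

Let $\mu=\frac12\mathbb E\big||z|^2-|z'|^2\big|$ for independent $z,z'\sim\mathcal N(0,I_r)$. Rotating the pair by $45^\circ$ gives

$$\mu=\mathbb E|z^\top z'|=\sqrt{2/\pi}\;\mathbb E|z|\ge\frac2\pi\sqrt r,$$

where we used $|z|\ge\|z\|_1/\sqrt r$. The named half of $a_t$ has mean energy $r+\eta\mu$, and the other half has mean energy $r-\eta\mu$. For $t\ge2$, the mean squared error is therefore

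$$\tfrac19(2r+\eta\mu)+\tfrac49r+(2r-\eta\mu)=\tfrac83r-\tfrac89\eta\mu.$$

For $t=1$ it is $\frac83r$. The time average is at most $\frac83r-\frac49\eta\mu$.

*Scheduled policies.* Condition on $\omega$, and use superscripts $a$ and $b$ for diagonal blocks. Let $N_t=\operatorname{Cov}(b_t|y_t)$. Then $\operatorname{Tr}N_t=\frac83r$ and $Z_t^b\preceq N_t\preceq2I$, so

$$\tfrac83r-\operatorname{Tr}Z_t^b\le2\operatorname{Tr}(I-N_t^{-1}Z_t^b)\le2\log\frac{\det N_t}{\det Z_t^b}. \tag{25}$$

With $Z_0^a=I$, the predicted covariance of $b_t$ is $I+Z_{t-1}^a$. By (F1) and $Z_{t-1}^a\preceq I$,

$$\frac{\det N_t}{\det Z_t^{+b}}\le\frac{\det(2I)}{\det(I+Z_{t-1}^a)}\le\frac1{\det Z_{t-1}^a}.$$

The $(a,b)$ block of $Z_t^+$ is $\operatorname{diag}(I,Z_t^{+b})$. By (F2) and Fischer's inequality,

$$\frac{\det Z_t^+}{\det Z_t}\ge\frac{\det Z_t^{+b}}{\det Z_t^a\,\det Z_t^b}.$$

Multiplying the last two displays over $t$, and using $\det Z_T^a\le1$, gives

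$$\sum_t\log\frac{\det N_t}{\det Z_t^b}\le\sum_t\log\frac{\det Z_t^+}{\det Z_t}.$$

By (25), a scheduled policy of rate $\mathsf R'$ has average error at least $\frac83r-4\mathsf R'$. Matching the adaptive cost thus requires $\mathsf R'\ge\eta\mu/9\ge\eta\sqrt r/15$. ∎

### E. Proof of Theorem 4

For the plant (11), write $\Gamma=n\epsilon^{-2}+D$. The cost constraint becomes

$$\frac1T\sum_t\mathbb E\big[\epsilon^{-2}|Ax_t+u_t|^2+|u_t|^2\big]\le D. \tag{26}$$

Let $Z_t^\xi$ denote the $\xi$ block of $Z_t$. Every scheduled policy that meets (26) satisfies

$$\frac1T\sum_t\mathbb E\operatorname{Tr}Z_t^\xi\le D,\qquad Z_t^+\succeq(I+C_t^\top C_t)^{-1}. \tag{27}$$

Here $l=0$, and we take $D=(1-q)n+5n\epsilon^2$.

*Scheduled policies.* Let the rows of $E$ be an orthonormal basis of $\ker C_t$. Then $EZ_t^+E^\top\succeq I_{n-r}$. Apply (F2), the arithmetic-geometric mean inequality and Jensen's inequality to (5). This gives

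$$\mathsf R_{\rm sch}\ge\frac{n-r}2\log\frac{n-r}D=\frac n2\big(\sigma-o(1)\big).$$

*The adaptive policy.* We use a codebook of subspaces, as in limited-feedback beamforming [12]. For each $t$, the shared randomness supplies a fresh infinite list of independent uniform elements of $\mathcal U_n$. The header is the index of the first $U$ with $|Ux_t|^2\ge q|x_t|^2$, and $f_t$ is empty. The controller selects $C_t=\epsilon^{-1}U$ and applies $u_t=-\epsilon^2U^\top y_t$. Then

$$\epsilon^{-2}\mathbb E|Ax_t+u_t|^2\le(1-q)\mathbb E|x_t|^2+r\epsilon^2,\qquad \mathbb E|u_t|^2\le\epsilon^2\big(\mathbb E|x_t|^2+r\epsilon^2\big).$$

For $n\ge2$, induction gives $\mathbb E|x_t|^2\le n(1+2\epsilon^2)$, and (26) follows.

The index is geometric with success probability

$$\alpha=\Pr\big(\mathrm{Beta}(\tfrac r2,\tfrac{n-r}2)\ge q\big).$$

Its entropy is at most $\log(1/\alpha)+1$, and a prefix-free code adds at most $\log2$. By Stirling's formula, the Beta density at $z$ is $\exp(-\frac n2d(p\|z)+o(n))$, uniformly on compact subsets of $(0,1)$. Integrating just above $q$ gives

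$$\log(1/\alpha)\le\tfrac n2\,d(p\|q)+o(n)=\tfrac n2\big(\sigma-p\log\tfrac qp+o(1)\big).$$

*No measurement.* The sequence $X_t=(1-q)I$ is feasible. Its Gaussian encoder meets (26) with the control $u_t=-\epsilon\,\mathbb E[x_t|f^t]$, so $\mathsf c(X)\le\Gamma$. Finally, $\Phi(X)\le nT\log\frac{1+\epsilon^2}{1-q}$. ∎

### F. Proof of Theorem 5

Put $\theta=\sqrt{(r+2)/n}\le\frac13$, $l=\lceil\theta n\rceil$ and $k=n-l$. Then

$$\frac{l-r-2}l\ge1-\theta,\qquad k-2\ge n(1-\theta-\theta^2)>r. \tag{28}$$

Take $D=k\epsilon(1+3\epsilon)$ in (26). We first let $\epsilon\to0$ with $\tau$ fixed, and then let $\tau\to0$.

*Scheduled policies.* The $\xi$ block of $(I+C_t^\top C_t)^{-1}$ has $k-r$ eigenvalues equal to one. Its other $r$ eigenvalues equal $\big(1+(\tau^2+\tau^4)^{-1}\big)^{-1}\ge(1+\tau^{-2})^{-1}$. Apply (F2) to the $\xi$ block and use (27) as in the preceding proof. This gives

$$\mathsf R_{\rm sch}\ge\frac k2\log\frac1{\epsilon(1+3\epsilon)}-\frac r2\log(1+\tau^{-2}). \tag{29}$$

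*The adaptive policy.* We omit the time index. The header is $g=(U,V)$, with the two parts drawn independently given the state.

* For uniform $U\in\mathcal U_k$, the vector $U\xi/|\xi|$ has a density $\varphi(z)\propto(1-|z|^2)^{(k-r-2)/2}$ on the unit ball of $\mathbb R^r$. Draw $U$ with density proportional to $1/\varphi(U\xi/|\xi|)$ with respect to the uniform law.
* Draw $V$ uniformly from $\mathcal U_l$, conditioned on $|V\zeta|^2\le\tau|\zeta|^2$. This event has probability $\alpha=\Pr(\mathrm{Beta}(\frac r2,\frac{l-r}2)\le\tau)$.

The controller selects the sensor given by $(U,V)$. The message is $f=\xi+m$ with independent $m\sim\mathcal N(0,\epsilon I_k)$, and the control is $u=-\epsilon(f,0)$.

Then $Ax+u=(-\epsilon m,0)$. At every step, $\xi$ and $\zeta$ are independent and $\zeta\sim\mathcal N(0,I)$. The vector $\xi$ is centered Gaussian, with covariance $I$ at $t=1$ and $(1+\epsilon^3)I$ afterwards. Thus (26) holds for $\epsilon\le1$.

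By rotation invariance, $U$ and $V$ are marginally uniform. Given $U$, the norm $|\xi|$ keeps its law, and $U\xi/|\xi|$ is uniform on the unit ball and independent of $|\xi|$. We have $I(\zeta;V)=\log(1/\alpha)$. The information $I(\xi;U)$ is the divergence of the uniform density from $\varphi$, so it is finite and does not depend on $\epsilon$.

*The rate.* The triple $(g,y,f)$ depends on the past only through the current state, and $f-\xi-(g,y)$ is a Markov chain. Each term of (2) is therefore at most

$$I(x;g)+I(\xi;f|g,y)=\log\frac1\alpha+I(\xi;U)+I(\xi;f)-I(f;g,y).$$

As $\epsilon\to0$, we have $I(\xi;f)=\frac k2\log\frac1\epsilon+o(1)$. The triple $(f,g,y)$ converges in law to $(\xi,g,y)$ with $\xi\sim\mathcal N(0,I)$. Mutual information is lower semicontinuous under weak convergence, so

$$\liminf_{\epsilon\to0}I(f;g,y)\ge I(\xi;U)+I(\xi;y|g),$$

where the right side refers to the limiting law. Only two laws of $\xi$ occur over time, so these estimates are uniform in $T$. Combining them with (29) gives

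$$\liminf_{\epsilon\to0}\ \inf_T\,(\mathsf R_{\rm sch}-\mathsf R_{\rm ad})\ge I(\xi;y|g)+\log\alpha-\frac r2\log(1+\tau^{-2}). \tag{30}$$

*Evaluating the bound.* We have $\tau^2y=U\xi+\tau V\zeta+\tau^2v$. The three terms are independent given $g$, and $\mathbb E|V\zeta|^2\le\tau l$. Hence

$$I(\xi;y|g)\ge h(U\xi|U)-\frac r2\log\big(2\pi e(\tau^3l/r+\tau^4)\big).$$

As $\tau\to0$, the right side of (30) is therefore at least $G_1+G_2-o(1)$, where

$$G_1=h(U\xi|U)-\frac r2\log(2\pi e),\qquad G_2=\lim_{\tau\to0}\Big[\log\alpha-\frac r2\log\frac{\tau l}r\Big].$$

We use two elementary estimates, writing $(r/2)!$ for the gamma function at $r/2+1$. Stirling's bound gives $(r/2)!\le\sqrt{5r}\,(r/2e)^{r/2}$. For $j\ge3$, Jensen's inequality and $\mathbb E[1/\chi_j^2]=1/(j-2)$ give $\mathbb E\log\chi_j^2\ge\log(j-2)$.

The unit ball has volume $\pi^{r/2}/(r/2)!$. Conditioning on $|\xi|$ therefore yields

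$$G_1\ge\log\frac{\pi^{r/2}}{(r/2)!}+\frac r2\log\frac{k-2}{2\pi e}\ge\frac r2\log\frac{k-2}r-\frac12\log(5r).$$

Integrating the Beta density near zero gives $\alpha\sim\tau^{r/2}\,\mathbb E[(\chi_{l-r}^2/2)^{r/2}]/(r/2)!$. By Jensen's inequality, the expectation is at least $((l-r-2)/2)^{r/2}$. Thus

$$G_2\ge\frac r2\log\frac{e(l-r-2)}l-\frac12\log(5r).$$

By (28) and the identity $(1-\theta)(1-\theta-\theta^2)=1-2\theta+\theta^3$,

$$G_1+G_2\ge\frac r2\log\frac{en}r+\frac r2\log(1-2\theta+\theta^3)-\log(5r).$$

This strictly exceeds the claimed bound. Choosing first $\tau$ and then $\epsilon$ small enough completes the proof. ∎

## VI. Conclusions

The Gaussian encoder of [1] is no longer optimal once its messages may influence the controller's measurement. The SDP, optimized over schedules, still determines the minimal rate up to the corrections in Theorems 1 and 2. With headers and continuous menus, the function $\psi$ and the term $\frac r2\log\frac{en}r$ are asymptotically optimal.

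Without headers, the lower bounds remain valid and Theorem 3 attains the order $\sqrt{n\mathsf R_{\rm ad}}$, but we have not determined the best constants. We also leave open whether $\mathsf R_0$ can be replaced by $\mathsf R_{\rm sch}$ in (10).

## References

[1] O. Sabag, P. Tian, V. Kostina, and B. Hassibi, "Reducing the LQG cost with minimal communication," arXiv:2109.12246, 2021.

[2] T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," *IEEE Trans. Autom. Control*, vol. 63, no. 1, pp. 37–52, 2018.

[3] L. Meier, J. Peschon, and R. Dressler, "Optimal control of measurement subsystems," *IEEE Trans. Autom. Control*, vol. 12, no. 5, pp. 528–536, 1967.

[4] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in scalar LQG control and tracking with side information," in *Proc. 56th Allerton Conf.*, 2018, pp. 421–428.

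[5] T. C. Cuvelier and T. Tanaka, "Rate of prefix-free codes in LQG control systems with side information," arXiv:2101.09329, 2021.

[6] O. Lev and A. Khina, "Gauss–Markov source tracking with side information: Lower bounds," in *Proc. ISITA*, 2020, pp. 66–70.

[7] S. Li, T. Tanaka, and H. Kim, "Rate lower bounds for multi-sensor networked control and their application to decoder side information," arXiv:2607.04172, 2026.

[8] S. Li and H. Kim, "Minimum rate for partially observable linear systems with side information: LQG plants and Gaussian-Markov sources," arXiv:2608.26917, 2026.

[9] V. Tzoumas, L. Carlone, G. J. Pappas, and A. Jadbabaie, "LQG control and sensing co-design," arXiv:1802.08376, 2018.

[10] H. Permuter and T. Weissman, "Source coding with a side information 'vending machine'," arXiv:0904.2311, 2009.

[11] R. Zamir, "The rate loss in the Wyner–Ziv problem," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, pp. 2073–2084, 1996.

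[12] D. J. Love, R. W. Heath, and T. Strohmer, "Grassmannian beamforming for multiple-input multiple-output wireless systems," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, pp. 2735–2747, 2003.
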